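\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the limits of Frobenius norm perturbation bounds\\ for the Moore--Penrose inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frobenius norm perturbation bounds for the Moore--Penrose inverse have been sharpened several times by adding and subtracting weighted norms of the perturbation. We study how far this process can go. A bound of Xu cannot be improved by a linear, dimension-free bound that uses only its six ingredients, nor by one that uses terms of the same kind and is invariant under conjugate transposition. With a seventh ingredient, we obtain a bound that is never worse and can be better by an arbitrarily large factor. Our main result concerns polynomial weights of unrestricted degree: no algorithm decides whether a bound with such weights holds for matrices of all sizes, and the size of a smallest counterexample has no computable bound. The proof encodes nonlocal games in singular vectors and applies the theorem $\mathrm{MIP}^{\ast}=\mathrm{RE}$.
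\end{abstract}

\section{Introduction}

For a complex matrix $M$, we write $M^{\ast}$ for its conjugate transpose, $\|M\|_{2}$ for its spectral norm, and $\|M\|_{F}$ for its Frobenius norm. Its Moore--Penrose inverse $M^{\dagger}$ sends a vector $\mathbf{b}$ to the shortest minimizer of $\|M\mathbf{x}-\mathbf{b}\|_{2}$. We put $x_{+}=\max\{x,0\}$. For nonzero $A,B\in\mathbb{C}^{m\times n}$ of arbitrary ranks, let
\[
E=B-A,\quad a=\|A^{\dagger}\|_{2},\quad b=\|B^{\dagger}\|_{2},\quad \mu=\max\{a,b\},\quad \Delta=\|B^{\dagger}-A^{\dagger}\|_{F}^{2}.
\]

Wedin~\cite{Wedin} proved that $\Delta\leq2\mu^{4}\|E\|_{F}^{2}$. Meng and Zheng~\cite{Meng} removed the factor $2$:
\begin{equation}\label{MZ}
\Delta\leq\mu^{4}\|E\|_{F}^{2}.
\end{equation}
Li et al.~\cite{Li} showed that a multiple of $\|A^{\dagger}EB^{\dagger}\|_{F}^{2}+\|B^{\dagger}EA^{\dagger}\|_{F}^{2}$ can be subtracted from the right-hand side. The sharpest estimate of this type known to us is due to Xu~\cite[Theorem~3.2]{Xu}, and it implies the preceding ones. Its six ingredients are
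\begin{align*}
\nu_{1}&=\|EB^{\dagger}\|_{F}^{2}-\|AA^{\dagger}EB^{\dagger}\|_{F}^{2}, &
\nu_{2}&=\|A^{\dagger}E\|_{F}^{2}-\|A^{\dagger}EB^{\dagger}B\|_{F}^{2},\\
\nu_{3}&=\|EA^{\dagger}\|_{F}^{2}-\|BB^{\dagger}EA^{\dagger}\|_{F}^{2}, &
\nu_{4}&=\|B^{\dagger}E\|_{F}^{2}-\|B^{\dagger}EA^{\dagger}A\|_{F}^{2},\\
\nu_{5}&=\|B^{\dagger}EA^{\dagger}\|_{F}^{2}, &
\nu_{6}&=\|A^{\dagger}EB^{\dagger}\|_{F}^{2},
\end{align*}
and it states that
\begin{equation}\label{Xu}
\Delta\leq\min\{T_{1},T_{2}\},\qquad T_{1}:=b^{2}\nu_{1}+a^{2}\nu_{2}+\nu_{5},\quad T_{2}:=a^{2}\nu_{3}+b^{2}\nu_{4}+\nu_{6}.
\end{equation}

Even~\eqref{Xu} can be far from the truth. For $0<\tau<1$ and $\cos\phi=1-\tau$, take
\begin{equation}\label{Ex}
A=\begin{pmatrix}1&0\\0&\tau^{-2}\\0&0\end{pmatrix},\qquad
B=\begin{pmatrix}\cos\phi&-\tau^{-8}\sin\phi\\0&0\\\sin\phi&\tau^{-8}\cos\phi\end{pmatrix}.
\end{equation}
Then $\Delta=2\tau+\tau^{4}+\tau^{16}$, whereas $T_{1}$ and $T_{2}$ both exceed $1$.

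This raises two questions. Can the terms in~\eqref{Xu} be combined in a better way? Can one describe all valid bounds of this kind? To make them precise, define the \emph{basic terms} to be
\[
\|SET\|_{F}^{2},\qquad S\in\{I,AA^{\dagger},A^{\dagger}\},\quad T\in\{I,B^{\dagger}B,B^{\dagger}\},
\]
together with the terms obtained by exchanging $A$ and $B$. To admit longer products, put $L_{M}=(M^{\dagger\ast}M^{\dagger})^{1/2}$ and $R_{M}=(M^{\dagger}M^{\dagger\ast})^{1/2}$. Two polynomials $p=\sum p_{ij}s^{i}t^{j}$ and $q=\sum q_{ij}s^{i}t^{j}$ with rational coefficients define the \emph{polynomial bound}
\begin{equation}\label{poly}
\mathcal{B}_{p,q}:=\sum_{i,j\geq0}\mu^{4-2i-2j}\Big(p_{ij}\|L_{A}^{i}ER_{B}^{j}\|_{F}^{2}+q_{ij}\|L_{B}^{j}ER_{A}^{i}\|_{F}^{2}\Big).
\end{equation}
The norms with $i,j\leq1$ are basic terms; for instance, $\|L_{A}ER_{B}\|_{F}^{2}=\nu_{6}$. We call $\mathcal{B}_{p,q}$ \emph{valid} if $\Delta\leq\mathcal{B}_{p,q}$ for all nonzero $A,B$ of all sizes. A bound is \emph{symmetric} if it takes the same value at $(A,B)$ and $(A^{\ast},B^{\ast})$. The bounds of Wedin, Meng--Zheng, and Li et al.\ quoted above are symmetric, whereas $T_{1}$ and $T_{2}$ are not. We prove the following.
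\begin{itemize}
\item A linear combination of basic terms, with coefficients depending only on $a$ and $b$, cannot improve~\eqref{Xu} if it is symmetric or involves only $\nu_{1},\ldots,\nu_{6}$ (Theorem~\ref{thm:opt}).
\item With the additional quantity $\|AA^{\dagger}EB^{\dagger}\|_{F}^{2}$, the estimate~\eqref{Xu} can be improved. The gain on~\eqref{Ex} is an unbounded factor (Theorem~\ref{thm:new}).
\item Validity of polynomial bounds of unrestricted degree is undecidable. No algorithm even separates the bounds that always exceed a prescribed multiple of~\eqref{MZ} from those that fail for some nonsingular matrices close to the identity (Theorem~\ref{thm:main}).
\end{itemize}

The last result contrasts with the symmetric case. There, validity reduces to a scalar inequality by the entrywise argument familiar from Hilbert--Schmidt double operator integrals~\cite{BS}; see Corollary~\ref{cor:sym}. The closest undecidability results that we know concern general noncommutative polynomials~\cite{JNVWY,MSZ} and polynomials in traces~\cite{ABDR}. They use arbitrary words in the variables or products of traces. Neither is available in~\eqref{poly}, where each term has a single weight on each side of $E$. We overcome this by showing that such terms can force $A$ and $B$, apart from a common part, to resemble many copies of one fixed pair. The measurements of a nonlocal game can then be read from clusters of singular values.

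Section~\ref{sec:pre} collects the facts about games and singular value decompositions (SVDs) that we need. Section~\ref{sec:main} contains the three theorems and their proofs.

\section{Preliminaries}\label{sec:pre}

By a \emph{game} we mean a set $\mathcal{F}\subseteq\{1,\ldots,k\}^{2}\times\{1,\ldots,h\}^{2}$ of forbidden tuples $(i,j,\alpha,\beta)$. A \emph{strategy} consists of positive semidefinite matrices $P_{i\alpha},Q_{j\beta}$ of some order $d\geq1$ such that $\sum_{\alpha}P_{i\alpha}=\sum_{\beta}Q_{j\beta}=I$ for all $i,j$. Its \emph{loss} is
\[
\frac{1}{d}\sum_{(i,j,\alpha,\beta)\in\mathcal{F}}\tr(P_{i\alpha}Q_{j\beta}).
\]
We use the theorem $\mathrm{MIP}^{\ast}=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright, and Yuen in the following form.

\begin{lemma}[{\cite[Section~1.2]{JNVWY}}]\label{lem:MIP}
There is an algorithm that assigns a game to each Turing machine, with the following properties. If the machine halts on the empty input, then some strategy consisting of orthogonal projections has loss $0$. Otherwise, every strategy has loss at least $\frac12$.
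\end{lemma}

In the language of~\cite{JNVWY}, $\mathcal{F}$ consists of the rejected tuples whose questions $(i,j)$ have positive probability. In the halting case there is a perfect finite-dimensional synchronous strategy. It comes from a trace on a finite-dimensional $C^{\ast}$-algebra~\cite{PSSTW}, and one matrix summand supplies the projections. In the other case, the numbers $\tr(P_{i\alpha}Q_{j\beta})/d$ are the answer probabilities of a quantum strategy with a maximally entangled state. Its rejection probability is at least $\frac12$ and at most the loss.

Bordering $A$ and $B$ with zeros changes none of our quantities, so we may take them to be square when using SVDs. Let $A=U\Sigma V^{\ast}$ and $B=\widetilde{U}\widetilde{\Sigma}\widetilde{V}^{\ast}$, where $\Sigma=\diag(\sigma_{i})$ and $\widetilde{\Sigma}=\diag(\widetilde{\sigma}_{j})$. Put
\[
u=U^{\ast}\widetilde{U},\quad v=V^{\ast}\widetilde{V},\quad e=U^{\ast}E\widetilde{V}=u\widetilde{\Sigma}-\Sigma v,\quad f=V^{\ast}E^{\ast}\widetilde{U}=v\widetilde{\Sigma}-\Sigma u.
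\]
We say that the $(i,j)$ entries of these matrices \emph{lie over} the point $(\sigma_{i},\widetilde{\sigma}_{j})$. Let $s_{i}$ and $t_{j}$ be the diagonal entries of $(\Sigma^{\dagger})^{2}$ and $(\widetilde{\Sigma}^{\dagger})^{2}$. For real functions $p$ and $q$, define
\[
\Phi_{p,q}=\sum_{i,j}\big(p(s_{i},t_{j})|e_{ij}|^{2}+q(s_{i},t_{j})|f_{ij}|^{2}\big).
\]
This number does not depend on the choice of SVDs, and it is additive under direct sums of pairs. Passing to $(A^{\ast},B^{\ast})$ exchanges $p$ and $q$. If $\mu=1$, then $\mathcal{B}_{p,q}=\Phi_{p,q}$. The basic terms are $\Phi_{p,0}$ and $\Phi_{0,p}$, where $p(s,t)$ is one of $1,\operatorname{sgn}s,s$ times one of $1,\operatorname{sgn}t,t$.

The second assertion below is the sum of the two identities in~\cite[Lemma~2.2]{Xu}.

\begin{lemma}\label{lem:id}
The entries lying over $(x,y)$ satisfy
\begin{equation}\label{entry}
(y^{2}-x^{2})u_{ij}=ye_{ij}+xf_{ij},\qquad(x+y)(v_{ij}-u_{ij})=f_{ij}-e_{ij}.
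\end{equation}
Moreover, $2\Delta=\Phi_{p_{\Delta},p_{\Delta}}$, where $p_{\Delta}(s,t)=st$ if $st>0$ and $p_{\Delta}(s,t)=s^{2}+t^{2}$ if $st=0$.
\end{lemma}

\begin{proof}
Substituting $e_{ij}=yu_{ij}-xv_{ij}$ and $f_{ij}=yv_{ij}-xu_{ij}$ gives~\eqref{entry}. The $(i,j)$ entry of $V^{\ast}(B^{\dagger}-A^{\dagger})\widetilde{U}=v\widetilde{\Sigma}^{\dagger}-\Sigma^{\dagger}u$ equals $-e_{ij}/(xy)$ if $xy>0$, and $(s_{i}+t_{j})f_{ij}$ otherwise. Sum the squared moduli, and add the same identity for $(A^{\ast},B^{\ast})$.
\end{proof}

\begin{corollary}\label{cor:sym}
Fix $a,b>0$. The inequality $2\Delta\leq\Phi_{p,p}$ holds for all pairs with $\|A^{\dagger}\|_{2}\leq a$ and $\|B^{\dagger}\|_{2}\leq b$, zero matrices included, if and only if $p\geq p_{\Delta}$ on $([0,a^{2}]\times[0,b^{2}])\setminus\{(0,0)\}$.
\end{corollary}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:id}, since $e$ and $f$ vanish over $(0,0)$. For necessity, take the $1\times1$ pairs $(x,-y)$.
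\end{proof}

We shall also need a model pair. It is a broken arrow matrix and its diagonal, as in divide-and-conquer SVD algorithms~\cite{GE}. Fix an integer $k\geq1$ and a rational $\delta\in(0,1]$. With $\mathbf{e}_{0},\ldots,\mathbf{e}_{k}$ the standard basis of $\mathbb{R}^{k+1}$, let
\[
y_{j}=1+\frac{\delta}{4}\Big(1+\frac{j}{k}\Big),\quad B_{0}=\diag(y_{0},\ldots,y_{k}),\quad A_{0}=B_{0}+\frac{\delta}{8k}\,\mathbf{e}_{0}(\mathbf{e}_{1}+\cdots+\mathbf{e}_{k})^{T}.
\]
Take a real SVD $A_{0}=U_{0}\diag(x_{0},\ldots,x_{k})V_{0}^{T}$ with $x_{0}\leq\cdots\leq x_{k}$. Write $u^{0}=U_{0}^{T}$, $v^{0}=V_{0}^{T}$, $e^{0}$, and $f^{0}$ for the matrices $u,v,e,f$ of this pair.

\begin{lemma}\label{lem:model}
We have $1<x_{0}<y_{0}<y_{1}<x_{1}<\cdots<y_{k}<x_{k}$. For $0\leq i\leq k$ and $1\leq j\leq k$,
\[
e^{0}_{i0}=f^{0}_{ij}=0,\qquad(u^{0}_{i0})^{2}=\gamma_{i0}(f^{0}_{i0})^{2},\qquad(u^{0}_{ij})^{2}=\gamma_{ij}(e^{0}_{ij})^{2},
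\]
where $\gamma_{i0}:=x_{i}^{2}/(y_{0}^{2}-x_{i}^{2})^{2}$ and $\gamma_{ij}:=y_{j}^{2}/(y_{j}^{2}-x_{i}^{2})^{2}$.
\end{lemma}

\begin{proof}
We have $A_{0}^{T}A_{0}=\diag(0,y_{1}^{2},\ldots,y_{k}^{2})+\mathbf{z}\mathbf{z}^{T}$, where the top row $\mathbf{z}^{T}$ of $A_{0}$ has no zero entry. Strict interlacing gives $x_{0}<y_{1}<x_{1}<\cdots<y_{k}<x_{k}$. Then $\det A_{0}=\det B_{0}$ gives $x_{0}<y_{0}$, and $\|A_{0}-B_{0}\|_{2}\leq\delta/8$ gives $x_{0}>1$. Column $0$ and rows $1,\ldots,k$ of $B_{0}-A_{0}$ vanish, so $e^{0}_{i0}=f^{0}_{ij}=0$. The rest follows from~\eqref{entry}.
\end{proof}

\section{Main results}\label{sec:main}

We begin with two senses in which~\eqref{Xu} is optimal. By the Pythagorean theorem,
\begin{equation}\label{angles}
\begin{aligned}
\nu_{1}&=\|(I-AA^{\dagger})BB^{\dagger}\|_{F}^{2}, &\quad \nu_{2}&=\|(I-B^{\dagger}B)A^{\dagger}A\|_{F}^{2},\\
\nu_{3}&=\|(I-BB^{\dagger})AA^{\dagger}\|_{F}^{2}, & \nu_{4}&=\|(I-A^{\dagger}A)B^{\dagger}B\|_{F}^{2}.
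\end{aligned}
\end{equation}
In particular, $\nu_{1}-\nu_{3}=\rank(B)-\rank(A)=\nu_{4}-\nu_{2}$.

\begin{theorem}\label{thm:opt}
Fix $a,b>0$. Let $\Phi$ be a real linear combination of basic terms such that $\Delta\leq\Phi$ for all pairs, of all sizes and ranks, with $\|A^{\dagger}\|_{2}=a$ and $\|B^{\dagger}\|_{2}=b$. Then the following hold for every such pair.

{\rm(i)} If $\Phi$ is symmetric, then $\Phi\geq\frac12(T_{1}+T_{2})$.

{\rm(ii)} If $\Phi$ is a linear combination of $\nu_{1},\ldots,\nu_{6}$, then $\Phi\geq\min\{T_{1},T_{2}\}$.
\end{theorem}

\begin{proof}
The inequality $\Delta\leq\Phi$ extends to all pairs with $\|A^{\dagger}\|_{2}\leq a$ and $\|B^{\dagger}\|_{2}\leq b$. To see this, apply it to the direct sum of $N$ copies of $(A,B)$ and the scalar pair $(1/a,1/b)$, divide by $N$, and let $N\to\infty$. In this proof, $T_{1}$ and $T_{2}$ are always formed with the fixed numbers $a,b$.

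(i) By symmetry, $2\Phi=\Phi_{p,p}$ for a function $p$ such that $p(s,0)$ is affine for $s>0$ and $p(0,t)$ is affine for $t>0$. Corollary~\ref{cor:sym} gives $p(s,0)\geq s^{2}$ on $(0,a^{2}]$. Comparing at the two ends of this interval, we get $p(s,0)\geq a^{2}s$. Likewise $p(0,t)\geq b^{2}t$, and $p(s,t)\geq st$ when $st>0$. The three lower bounds are exactly the weights of $T_{1}+T_{2}$.

(ii) Let $\mathcal{C}$ be the closed convex cone generated by the vectors $(\nu_{1},\ldots,\nu_{6})$ of those pairs with $\|A^{\dagger}\|_{2}\leq a$ and $\|B^{\dagger}\|_{2}\leq b$ for which $\Delta=T_{1}$. The linear function $\Phi-T_{1}$ is nonnegative on $\mathcal{C}$. The scalar pair $(1/a,-1/b)$ shows that $(0,0,0,0,1,1)\in\mathcal{C}$. We claim that $\mathcal{C}$ contains $(\nu_{1},\ldots,\nu_{4},(-\theta)_{+},\theta_{+})$ for the following values of $(\nu_{1},\ldots,\nu_{4})$ and $\theta$:
\[
\begin{array}{llll}
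\text{(a) }(1,0,1,0), & b^{2}-a^{2}\leq\theta\leq b^{2};\qquad & \text{(b) }(1,0,0,1), & 0\leq\theta\leq b^{2};\\
\text{(c) }(0,1,0,1), & a^{2}-b^{2}\leq\theta\leq a^{2}; & \text{(d) }(0,1,1,0), & 0\leq\theta\leq a^{2}.
\end{array}
\]
For (a), take $A=\alpha^{-1}(1,0)^{T}$ and $B=b^{-1}(\cos\phi,\sin\phi)^{T}$, where $0<\alpha\leq a$, $\alpha\neq b$, and $\cos\phi=\min\{\alpha/b,b/\alpha\}$. Then $\Delta=T_{1}$ and $\nu_{1}=\nu_{3}=\sin^{2}\phi$. One of $\nu_{5}=(b\cos\phi-\alpha)^{2}$ and $\nu_{6}=(b-\alpha\cos\phi)^{2}$ vanishes, and $\nu_{6}-\nu_{5}=(b^{2}-\alpha^{2})\sin^{2}\phi$. For (b), the endpoint $\theta=0$ comes from the scalar pair $(0,1/b)$. The other endpoint is the limit, as $L\to\infty$, of
\[
A=\begin{pmatrix}0&0\\L&0\end{pmatrix},\qquad B=\begin{pmatrix}1/b&0\\0&L\end{pmatrix}.
\]
Cases (c) and (d) follow from the substitution $(A,B,a,b)\mapsto(B^{\ast},A^{\ast},b,a)$.

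Now take any pair. Conjugate transposition permutes the $\nu_{i}$ and exchanges $T_{1}$ and $T_{2}$, so we may assume $T_{1}\leq T_{2}$. Since $\nu_{1}+\nu_{2}=\nu_{3}+\nu_{4}$, the vector $(\nu_{1},\ldots,\nu_{4})$ is a nonnegative combination of the vectors in (b), (d), and just one of (a), (c). Move the three parameters $\theta$ from their left to their right endpoints, one at a time, starting with that of (a) or (c). At every moment, one of the last two coordinates of the combination is zero. The sixth coordinate minus the fifth sweeps out the interval
\[
\big[\,b^{2}\nu_{1}+a^{2}\nu_{2}-a^{2}\nu_{3}-b^{2}\nu_{4},\ b^{2}\nu_{1}+a^{2}\nu_{2}\,\big].
\]
This interval contains $\nu_{6}-\nu_{5}$, because $T_{1}\leq T_{2}$ and $\nu_{6}\leq\Delta\leq T_{1}$. Adding $\min\{\nu_{5},\nu_{6}\}(0,0,0,0,1,1)$ shows that $(\nu_{1},\ldots,\nu_{6})\in\mathcal{C}$. Hence $\Phi\geq T_{1}$.
\end{proof}

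The quantity $\nu_{7}:=\|AA^{\dagger}EB^{\dagger}\|_{F}^{2}$ is computed on the way to $\nu_{1}$. Using it a second time gives a sharper estimate. Note that $\mu^{2}\nu_{7}\geq\nu_{6}$.

\begin{theorem}\label{thm:new}
For all nonzero $A,B\in\mathbb{C}^{m\times n}$,
\begin{equation}\label{new}
\Delta\leq T_{1}-\Big(\frac{\nu_{6}}{\omega}-\frac{9\omega}{4}\Big)_{+}^{2},
\end{equation}
where
\[
\omega:=\frac{\mu}{b}\Big(2(\nu_{5}+a^{2}\nu_{2})^{1/2}+\big(8\mu^{2}\nu_{1}(\mu^{2}\nu_{7}-\nu_{6}+\mu^{2}\nu_{4})\big)^{1/4}\Big)
\]
and the subtracted term is read as $0$ if $\omega=0$. Exchanging $A$ and $B$ gives the corresponding refinement of $T_{2}$.
\end{theorem}

\begin{proof}
By scaling, assume $\mu=1$. Put $g=(\nu_{5}+a^{2}\nu_{2})^{1/2}$, $\xi=\nu_{7}-\nu_{6}+\nu_{4}$, $P=AA^{\dagger}$, and $Q=BB^{\dagger}$. Define
\begin{align*}
G&=(B^{\dagger}-A^{\dagger})P=-B^{\dagger}EA^{\dagger}-(I-B^{\dagger}B)A^{\dagger},\\
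W&=(B^{\dagger}-A^{\dagger})Q=-A^{\dagger}EB^{\dagger}+(I-A^{\dagger}A)B^{\dagger},\\
N&=(B^{\dagger}-A^{\dagger})(I-P)=B^{\dagger}(I-P).
\end{align*}
Then $\|G\|_{F}\leq g$ by~\eqref{angles}, $\|W\|_{F}^{2}\geq\nu_{6}$, and $W=NQ+GQ$. Let $S=(I-P)Q(I-P)$, $C=N^{\ast}N/b^{2}$, and $D=S-C$. We have $0\leq C\leq S\leq I$ and $\tr S=\nu_{1}$, so
\begin{equation}\label{deficit}
\Delta=\|G\|_{F}^{2}+b^{2}\tr C\leq T_{1}-b^{2}\tr D.
\end{equation}

We first show that $b\|C\|_{F}\leq\omega$. Put $H=NN^{\ast}$ and $J=I-A^{\dagger}A^{\dagger\ast}\geq0$. Then $\tr H\leq\nu_{1}$, $H=(W-GQ)B^{\dagger\ast}$, and
\[
H=B^{\dagger}B^{\dagger\ast}-(A^{\dagger}+G)(A^{\dagger}+G)^{\ast}\leq J-GA^{\dagger\ast}-A^{\dagger}G^{\ast}.
\]
Since $L_{A}^{2}-L_{A}^{4}\leq P-L_{A}^{2}$, we also have
\[
\tr(W^{\ast}JW)=\nu_{6}-\|L_{A}^{2}EB^{\dagger}\|_{F}^{2}+\|(I-A^{\dagger}A)B^{\dagger}\|_{F}^{2}\leq\xi.
\]
For $\theta>0$, let $\Pi$ be the spectral projection of $J$ for $[0,\theta]$. Put $h_{1}=\|\Pi H\Pi\|_{F}$ and $h_{2}=\|(I-\Pi)H\|_{F}$. Taking the trace of the upper bound for $H$ against $\Pi H\Pi$ gives $h_{1}^{2}\leq\theta\nu_{1}+2h_{1}\|\Pi G\|_{F}$. This and $I-\Pi\leq J/\theta$ yield
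\[
h_{1}\leq2\|\Pi G\|_{F}+\sqrt{\theta\nu_{1}},\qquad h_{2}\leq\|(I-\Pi)G\|_{F}+\sqrt{\xi/\theta}.
\]
Consequently,
\[
b^{2}\|C\|_{F}=\|H\|_{F}\leq(h_{1}^{2}+2h_{2}^{2})^{1/2}\leq2g+(\theta\nu_{1}+2\xi/\theta)^{1/2}.
\]
The infimum of the right-hand side over $\theta$ is $b\omega$, as required.

Next, $\|NQ\|_{F}^{2}=b^{2}\tr(CS)$ and $\|NQP\|_{F}^{2}=b^{2}\tr(C(S-S^{2}))$. Since $G=GP$,
\[
\nu_{6}\leq\|NQ\|_{F}^{2}+g^{2}+2g\|NQP\|_{F}\leq3g^{2}+\frac{b^{2}}{2}\tr\big(C(3S-S^{2})\big).
\]
Now $\tr(CS^{2})=\tr(C^{3})+2\tr(C^{2}D)+\tr(CD^{2})\geq\tr(CD^{2})$. Also $\|3D-D^{2}\|_{F}^{2}\leq4\tr D$, because $x(3-x)^{2}\leq4$ on $[0,1]$. Using $2g\leq\omega$, we obtain
\[
\nu_{6}\leq3g^{2}+\frac32b^{2}\|C\|_{F}^{2}+b^{2}\|C\|_{F}\sqrt{\tr D}\leq\frac94\omega^{2}+\omega\sqrt{b^{2}\tr D}.
\]
Together with~\eqref{deficit}, this proves~\eqref{new}.
\end{proof}

\begin{remark}
In example~\eqref{Ex}, we have $a=b=\nu_{1}=\nu_{3}=1$, $\nu_{2}=\nu_{4}=0$, and
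\[
\nu_{5}=\tau^{2}+\tau^{4}+\tau^{16}\sin^{2}\phi,\qquad\nu_{6}=2\tau+\tau^{16},\qquad\nu_{7}=2\tau+\tau^{12}.
\]
Thus $\omega=2\tau+O(\tau^{3})$, which gives Table~\ref{tab}. The new bound has the correct order, and it is smaller than~\eqref{Xu} by an unbounded factor. The matrices in this example are ill-conditioned and far apart.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{@{}ccc@{}}
\toprule
Exact value of $\Delta$ & Bound~\eqref{Xu} & Bound~\eqref{new}\\
\midrule
$2\tau+O(\tau^{4})$ & $1+O(\tau^{2})$ & $9\tau+O(\tau^{2})$\\
\bottomrule
\end{tabular}
\caption{\small Example~\eqref{Ex} as $\tau\to0$.}
\label{tab}
\end{table}

\begin{remark}
The term subtracted in~\eqref{new} equals $\sup_{\lambda\geq0}\{2\lambda\nu_{6}-(\lambda^{2}+\frac92\lambda)\omega^{2}\}$. For fixed $a$ and $b$, $\omega^{2}$ is a sum of weighted geometric means of linear combinations of basic terms. By the arithmetic--geometric mean inequality, \eqref{new} is therefore an infimum of linear bounds. So the hypotheses in parts (i) and (ii) of Theorem~\ref{thm:opt} cannot be dropped.
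\end{remark}

We turn to the question of describing all valid bounds. Recall that a set is \emph{recursively enumerable} if some algorithm lists its members.

\begin{theorem}\label{thm:main}
Fix rational numbers $\rho\geq1$ and $\delta\in(0,1]$. Define two sets of pairs $(p,q)\in\mathbb{Q}[s,t]^{2}$:
\begin{itemize}
\item $(p,q)\in\mathcal{S}$ if $\mathcal{B}_{p,q}\geq\rho\mu^{4}\|E\|_{F}^{2}$ for all nonzero $A,B$ of all sizes and ranks;
\item $(p,q)\in\mathcal{N}$ if $\mathcal{B}_{p,q}<\|B^{-1}-A^{-1}\|_{F}^{2}$ for some square $A,B$ with $\|A-I\|_{2}<\delta$ and $\|B-I\|_{2}<\delta$.
\end{itemize}
Then no recursively enumerable set contains $\mathcal{S}$ and is disjoint from $\mathcal{N}$.
\end{theorem}

We prepare the proof with a construction and two lemmas. Given a game $\mathcal{F}$, take the model pair with the same $k$. Let $\delta_{0}>0$ be the least distance between two of the numbers $x_{0},\ldots,x_{k},y_{0},\ldots,y_{k}$. Call a rational $\eta>0$ \emph{admissible} if $(3h+1)\eta\leq\min\{\delta/8,\delta_{0}/2\}$. For $0\leq i,j\leq k$ and $1\leq\alpha,\beta\leq h$, put
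\[
x_{i\alpha}=x_{i}+3\alpha\eta,\qquad y_{j\beta}=y_{j}+3\beta\eta.
\]
Let $\mathcal{X}_{i\alpha}$ and $\mathcal{Y}_{j\beta}$ be the closed intervals of radius $\eta$ centered at these points. Any two of the intervals are at distance at least $\eta$, and $\dist(\mathcal{X}_{i\alpha},\mathcal{Y}_{j\beta})\geq\delta_{0}/2$. The cell $\mathcal{X}_{i\alpha}\times\mathcal{Y}_{j\beta}$ is \emph{allowed} if $(i,j,\alpha,\beta)\notin\mathcal{F}$. In particular, every cell with $i=0$ or $j=0$ is allowed.

For functions $p,q$ on $[0,1]^{2}$, set
\[
g_{ij}(x,y)=\big(p(x^{-2},y^{-2})-x^{-2}y^{-2}\big)(yu^{0}_{ij}-xv^{0}_{ij})^{2}+q(x^{-2},y^{-2})(yv^{0}_{ij}-xu^{0}_{ij})^{2}.
\]
With $\max\emptyset=-\infty$, consider the condition
\begin{equation}\label{test}
\sum_{i,j=0}^{k}\max\big\{g_{ij}(x_{i\alpha},y_{j\beta}):(i,j,\alpha,\beta)\notin\mathcal{F}\big\}<0.
\end{equation}
Let $\mathcal{T}(\mathcal{F})$ be the set of $(p,q)\in\mathbb{Q}[s,t]^{2}$ that satisfy~\eqref{test} for some admissible $\eta$. All numbers involved are algebraic and can be computed from $\mathcal{F},p,q,\eta$. Hence one algorithm lists $\mathcal{T}(\mathcal{F})$ when given $\mathcal{F}$.

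\begin{lemma}\label{lem:complete}
If a strategy consisting of orthogonal projections has loss $0$, then $\mathcal{T}(\mathcal{F})\subseteq\mathcal{N}$.
\end{lemma}

\begin{proof}
Extend the strategy by $P_{01}=Q_{01}=I$ and $P_{0\alpha}=Q_{0\alpha}=0$ for $\alpha>1$. Define
\[
X=\bigoplus_{i=0}^{k}\sum_{\alpha}x_{i\alpha}P_{i\alpha},\qquad A=(U_{0}\otimes I)X(V_{0}^{T}\otimes I),\qquad B=\bigoplus_{j=0}^{k}\sum_{\beta}y_{j\beta}Q_{j\beta}.
\]
These matrices are within distance $3\delta/4$ of $I$, and their singular values exceed $1$. Multiplying the $(i,j)$ block of $(U_{0}^{T}\otimes I)E$ by $P_{i\alpha}$ on the left and $Q_{j\beta}$ on the right gives $(y_{j\beta}u^{0}_{ij}-x_{i\alpha}v^{0}_{ij})P_{i\alpha}Q_{j\beta}$. The same holds for $(V_{0}^{T}\otimes I)E^{\ast}$ with $u^{0}$ and $v^{0}$ exchanged. Since $\Delta=\|A^{-1}EB^{-1}\|_{F}^{2}$, it follows that
\[
\Phi_{p,q}-\Delta=\sum_{i,j,\alpha,\beta}g_{ij}(x_{i\alpha},y_{j\beta})\tr(P_{i\alpha}Q_{j\beta}).
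\]
For each $(i,j)$, the traces are nonnegative, sum to $d$, and vanish on $\mathcal{F}$. So~\eqref{test} gives $\Phi_{p,q}<\Delta$. Passing to $A\oplus1$ and $B\oplus1$ changes neither side and makes $\mu=1$.
\end{proof}

For the other direction, let $K\geq1$ and let $\eta$ be admissible. Define step functions on $[0,1]^{2}$, writing $(s,t)=(x^{-2},y^{-2})$ when $st>0$, by
\[
(p_{0},q_{0})(s,t)=\begin{cases}
(K,\ k\gamma_{i0}) & \text{if $(x,y)\in\mathcal{X}_{i\alpha}\times\mathcal{Y}_{0\beta}$},\\
(-\gamma_{ij},\ K) & \text{if $(x,y)$ is in an allowed cell $\mathcal{X}_{i\alpha}\times\mathcal{Y}_{j\beta}$ with $j\geq1$},\\
(K\eta^{-2},\ K\eta^{-2}) & \text{at all other points}.
\end{cases}
\]
The weights containing $K$ enforce the zero patterns of the model pair and of the game. The weights containing $\gamma_{ij}$ compare the multiplicities of the singular value clusters of $B$.

\begin{lemma}\label{lem:sound}
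Suppose that every strategy has loss at least $\frac12$. Then there are $\varepsilon>0$ and $K_{0}$ such that $\Phi_{p_{0},q_{0}}\geq\varepsilon\|E\|_{F}^{2}$ for all $K\geq K_{0}$, all admissible $\eta\leq1/K$, and all pairs $(A,B)$ with $\mu\leq1$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of parameters and pairs along which
\[
K\to\infty,\qquad\eta\to0,\qquad M:=\|E\|_{F}^{2}>0,\qquad\Phi_{p_{0},q_{0}}\leq o(M).
\]
We shall construct strategies whose loss tends to $0$. Write $Z\approx Z'$ if $\|Z-Z'\|_{F}^{2}=o(M)$. This relation is preserved under multiplication by matrices of bounded spectral norm. The symbol $\asymp$ means that a ratio is eventually bounded above and below by positive constants. No constant depends on the size of the matrices.

\medskip
\noindent\emph{Step 1: consequences of the weights.}
Let $\Pi_{i\alpha}$ be the spectral projection of $\Sigma$ for $\mathcal{X}_{i\alpha}$, and $\Theta_{j\beta}$ that of $\widetilde{\Sigma}$ for $\mathcal{Y}_{j\beta}$. Put $\Pi_{i}=\sum_{\alpha}\Pi_{i\alpha}$ and $\Pi=\sum_{i}\Pi_{i}$, and define $\Theta_{j}$ and $\Theta$ in the same way. Let
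\[
w=\Pi u\Theta,\qquad w_{j}=w\Theta_{j},\qquad\Lambda=\sum_{i}x_{i}^{2}\Pi_{i}.
\]
Since $\|e\|_{F}^{2}=\|f\|_{F}^{2}=M$, the negative terms of $\Phi_{p_{0},q_{0}}$ have total size $O(M)$. So the terms carrying a factor $K$ also total $O(M)$. It follows that
\begin{equation}\label{outside}
\sum\nolimits'\big(|e_{\cdot\cdot}|^{2}+|f_{\cdot\cdot}|^{2}\big)=o(\eta^{2}M),
\end{equation}
where the sum runs over all entries that do not lie over an allowed cell. It also follows that $e\Theta_{0}\approx0$ and $f\Theta_{j}\approx0$ for $j\geq1$. By the first identity in~\eqref{entry},
\[
\Pi_{i}w_{0}\approx\frac{x_{i}}{y_{0}^{2}-x_{i}^{2}}\,\Pi_{i}f\Theta_{0},\qquad\Pi_{i}w_{j}\approx\frac{y_{j}}{y_{j}^{2}-x_{i}^{2}}\,\Pi_{i}e\Theta_{j}\quad(j\geq1).
\]
These relations, \eqref{outside}, and $e\approx\sum_{j\geq1}\Pi e\Theta_{j}$ give
\begin{equation}\label{mass}
\|w\|_{F}^{2}\asymp M,\qquad\Pi_{i\alpha}w\Theta_{j\beta}\approx0\quad\text{for }(i,j,\alpha,\beta)\in\mathcal{F}.
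\end{equation}
Dropping from $\Phi_{p_{0},q_{0}}$ the nonnegative terms carrying a factor $K$, we also get
\begin{equation}\label{mult}
k\|w_{0}\|_{F}^{2}-\sum_{j=1}^{k}\|w_{j}\|_{F}^{2}\leq o(M).
\end{equation}
By~\eqref{outside} and the second identity in~\eqref{entry}, $(I-\Pi)v\Theta\approx(I-\Pi)u\Theta$. As $u$ and $v$ are unitary, this implies $\Theta v^{\ast}\Pi v\Theta\approx w^{\ast}w$. For $j\geq1$, the relation $f\Theta_{j}\approx0$ yields $\Pi v\Theta_{j}\approx\Sigma w_{j}\widetilde{\Sigma}^{\dagger}\approx y_{j}^{-1}\Lambda^{1/2}w_{j}$. Therefore
\begin{equation}\label{second}
w_{l}^{\ast}\Lambda w_{j}\approx y_{l}y_{j}\,w_{l}^{\ast}w_{j}\qquad(1\leq j,l\leq k).
\end{equation}

\noindent\emph{Step 2: removal of the common part.}
The matrices $A$ and $B$ may nearly agree on a subspace of dimension much larger than $M$. We show that it can be discarded.

Put $c=u-w$. Its entries over allowed cells vanish. By~\eqref{entry}, an entry of $u$ over $(x,y)$, multiplied by $|x-y|$, is bounded in modulus by the sum of the moduli of the corresponding entries of $e$ and $f$. Hence~\eqref{outside} gives
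\begin{equation}\label{intertwine}
\chi(\Sigma)c\approx c\,\chi(\widetilde{\Sigma})
\end{equation}
for functions $\chi$ with Lipschitz constant at most $2/\eta$. We apply this to the cutoffs $\chi_{\mathcal{Z}}(x)=(1-2\dist(x,\mathcal{Z})/\eta)_{+}$. Let $\chi$ be the cutoff for the union of the $\mathcal{X}_{i\alpha}$, and $\psi$ the cutoff for the union of the $\mathcal{Y}_{j\beta}$. Since $\chi\psi=0$,
\begin{align*}
0&=\chi(\Sigma)uu^{\ast}\psi(\Sigma)\approx\big(w+c\chi(\widetilde{\Sigma})\big)\psi(\widetilde{\Sigma})c^{\ast}=wc^{\ast},\\
0&=\psi(\widetilde{\Sigma})u^{\ast}u\chi(\widetilde{\Sigma})\approx\big(w+\psi(\Sigma)c\big)^{\ast}\chi(\Sigma)c=w^{\ast}c.
\end{align*}
Thus $ww^{\ast}\approx I-cc^{\ast}$, $w^{\ast}w\approx I-c^{\ast}c$, and $ww^{\ast}w\approx w$.

By~\eqref{intertwine}, $\chi_{\mathcal{X}_{i\alpha}}(\Sigma)$ commutes with $cc^{\ast}$, and hence with $ww^{\ast}$, up to $\approx$. As $\chi_{\mathcal{X}_{i\alpha}}(\Sigma)w=\Pi_{i\alpha}w$, we obtain
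\[
ww^{\ast}\approx H:=\sum_{i,\alpha}\Pi_{i\alpha}ww^{\ast}\Pi_{i\alpha},\qquad0\leq H\leq I,\qquad H^{2}\approx H.
\]
Let $\widehat{\Pi}$ be the spectral projection of $H$ for $[\frac12,1]$. It commutes with every $\Pi_{i\alpha}$, and its rank is at most $2\tr H=O(M)$. Also $\|\widehat{\Pi}-H\|_{F}\leq2\|H-H^{2}\|_{F}$, so $\widehat{\Pi}\approx ww^{\ast}$. In the same way we obtain a projection $\widehat{\Theta}\approx w^{\ast}w$ of rank $O(M)$ that commutes with every $\Theta_{j\beta}$. We have $\widehat{\Pi}\leq\Pi$, $\widehat{\Theta}\leq\Theta$, and $w\approx\widehat{\Pi}w\widehat{\Theta}$.

From now on, replace $w$ by $\widehat{\Pi}w\widehat{\Theta}$, viewed as a map from the range of $\widehat{\Theta}$ to the range of $\widehat{\Pi}$. Restrict $\Lambda$ and the projections accordingly. Relations \eqref{mass}--\eqref{second} persist. View $w_{j}$ as a block column of $w$, with $d_{j}=O(M)$ columns. Then
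\begin{equation}\label{unitary}
\sum_{l=0}^{k}w_{l}w_{l}^{\ast}\approx I,\qquad w_{j}^{\ast}w_{j}\approx I,\qquad w_{l}^{\ast}w_{j}\approx0\quad(l\neq j).
\end{equation}
The Cauchy--Schwarz inequality gives $d_{j}-\|w_{j}\|_{F}^{2}=\tr(I-w_{j}^{\ast}w_{j})=o(M)$.

\medskip
\noindent\emph{Step 3: rigidity.}
For $j\geq1$, define the matrices of bounded spectral norm
\[
z_{j}=w_{0}^{\ast}(\Lambda-y_{j}^{2}I)w_{j},\qquad\ell_{j}=w_{j}^{\ast}(\Lambda-y_{j}^{2}I)^{-1}w_{0}.
\]
By~\eqref{second} and~\eqref{unitary}, $w_{l}^{\ast}(\Lambda-y_{j}^{2}I)w_{j}\approx0$ for all $l\geq1$. The first relation in~\eqref{unitary} then gives
\begin{equation}\label{factor}
w_{j}\approx(\Lambda-y_{j}^{2}I)^{-1}w_{0}z_{j}.
\end{equation}
Hence $\ell_{j}z_{j}\approx I$, and so $d_{j}-d_{0}\leq\dim\ker z_{j}\leq\|I-\ell_{j}z_{j}\|_{F}^{2}=o(M)$. Comparing with~\eqref{mult} and~\eqref{mass}, we conclude that
\[
d_{j}=d_{0}+o(M),\qquad d_{0}\asymp M.
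\]

We claim that also $z_{j}\ell_{j}\approx I$. Let $\mathcal{H}$ be spanned by the right singular vectors of $I-\ell_{j}z_{j}$ with singular values at most $\frac12$. It has codimension $o(M)$, and $z_{j}$ is bounded below on it by a positive constant. So there is a matrix $z_{j}^{-}$ of bounded spectral norm such that $z_{j}z_{j}^{-}$ is the orthogonal projection onto $z_{j}\mathcal{H}$. This subspace has codimension $o(M)$ in $\mathbb{C}^{d_{0}}$, whence $z_{j}z_{j}^{-}\approx I$. Then $\ell_{j}\approx\ell_{j}z_{j}z_{j}^{-}\approx z_{j}^{-}$, which proves the claim.

Put $R_{i}=w_{0}^{\ast}\Pi_{i}w_{0}$. Inserting~\eqref{factor} in $w_{0}^{\ast}w_{j}\ell_{j}\approx0$ gives the second group of relations in
\[
\sum_{i=0}^{k}R_{i}\approx I,\qquad\sum_{i=0}^{k}\frac{R_{i}}{x_{i}^{2}-y_{j}^{2}}\approx0\quad(1\leq j\leq k).
\]
The corresponding scalar system says that $\sum_{i}r_{i}/(\zeta-x_{i}^{2})=\prod_{j\geq1}(\zeta-y_{j}^{2})/\prod_{i}(\zeta-x_{i}^{2})$. It has the unique solution
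\[
r_{i}=\frac{\prod_{j\geq1}(x_{i}^{2}-y_{j}^{2})}{\prod_{l\neq i}(x_{i}^{2}-x_{l}^{2})},
\]
which is positive by Lemma~\ref{lem:model}. The coefficient matrix is thus invertible, and it does not vary along the sequence. Therefore $R_{i}\approx r_{i}I$. With $\kappa_{j}=\sum_{i}r_{i}(x_{i}^{2}-y_{j}^{2})^{-2}>0$, relation~\eqref{factor} gives $I\approx w_{j}^{\ast}w_{j}\approx\kappa_{j}z_{j}^{\ast}z_{j}$. Multiplying by $z_{j}$ on the left and $\ell_{j}$ on the right, we find $\kappa_{j}z_{j}z_{j}^{\ast}\approx I$.

\medskip
\noindent\emph{Step 4: the strategy.}
For $1\leq i,j\leq k$, define positive semidefinite matrices of order $d_{0}$ by
\[
P_{i\alpha}=r_{i}^{-1}w_{0}^{\ast}\Pi_{i\alpha}w_{0},\qquad Q_{j\beta}=\kappa_{j}z_{j}\Theta_{j\beta}z_{j}^{\ast}.
\]
They have bounded spectral norms, and $\sum_{\alpha}P_{i\alpha}\approx I\approx\sum_{\beta}Q_{j\beta}$. For $(i,j,\alpha,\beta)\in\mathcal{F}$, \eqref{factor} and~\eqref{mass} give
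\[
\tr(P_{i\alpha}Q_{j\beta})=\kappa_{j}r_{i}^{-1}\|\Pi_{i\alpha}w_{0}z_{j}\Theta_{j\beta}\|_{F}^{2}=o(M).
\]
A standard normalization makes the sums exact. For each $i$, let $S=\sum_{\alpha}P_{i\alpha}$ and define $G=\max\{S,1\}^{-1/2}$ by functional calculus. Then $G\approx I$ and $GSG\leq I$. Replace each $P_{i\alpha}$ by $GP_{i\alpha}G$, and add $I-GSG$ to $P_{i1}$. Treat the $Q_{j\beta}$ likewise. Each matrix changes by $o(\sqrt{M})$ in Frobenius norm, so each trace changes by $o(\sqrt{Md_{0}})=o(M)$. Since $d_{0}\asymp M>0$, we have obtained strategies with loss $o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $\mathcal{T}(\mathcal{F})$ meets $\mathcal{S}$ if every strategy has loss at least $\frac12$. Take $\varepsilon$ and $K_{0}$ from Lemma~\ref{lem:sound}, and fix $K\geq\max\{1,K_{0},\rho/\varepsilon\}$. Consider~\eqref{test} for the functions $(Kp_{0},Kq_{0})$, and let $\eta\to0$. Unless the left-hand side is $-\infty$, Lemma~\ref{lem:model} shows that it tends to
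\[
K\Big(k\sum_{i}(u^{0}_{i0})^{2}-\sum_{j\geq1}\sum_{i}(u^{0}_{ij})^{2}\Big)-\|B_{0}^{-1}-A_{0}^{-1}\|_{F}^{2}=-\|B_{0}^{-1}-A_{0}^{-1}\|_{F}^{2}<0.
\]
So we can fix an admissible $\eta\leq1/K$ for which~\eqref{test} holds.

The functions $Kp_{0}$ and $Kq_{0}$ are bounded, and they are constant near each of the finitely many points $(x_{i\alpha}^{-2},y_{j\beta}^{-2})$. They therefore have continuous majorants that agree with them at these points. By the Weierstrass theorem, there are rational polynomials $p\geq Kp_{0}$ and $q\geq Kq_{0}$ on $[0,1]^{2}$ that still satisfy the strict inequality~\eqref{test}. When $\mu=1$,
\[
\mathcal{B}_{p,q}=\Phi_{p,q}\geq K\Phi_{p_{0},q_{0}}\geq\rho\|E\|_{F}^{2}.
\]
By scaling, $(p,q)\in\mathcal{T}(\mathcal{F})\cap\mathcal{S}$.

Now suppose that a recursively enumerable set $\mathcal{R}$ contains $\mathcal{S}$ and is disjoint from $\mathcal{N}$. Given a Turing machine, form its game $\mathcal{F}$ by Lemma~\ref{lem:MIP}. By Lemma~\ref{lem:complete} and the preceding argument, $\mathcal{T}(\mathcal{F})$ meets $\mathcal{R}$ exactly when the machine does not halt. Listing both sets while running the machine would decide the halting problem, which is impossible.
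\end{proof}

\begin{corollary}\label{cor:main}
The following hold for polynomial bounds of unrestricted degree.

{\rm(i)} The set of valid bounds is not recursively enumerable. In particular, validity is undecidable, and no sound, effectively axiomatized proof system proves all valid bounds.

{\rm(ii)} No algorithm approximates, within a fixed factor, the best constant $C$ {\rm(}possibly infinite{\rm)} in the inequality $\Delta\leq C\mathcal{B}_{p,q}$.

{\rm(iii)} For every computable integer-valued function $N(p,q)$, there is an invalid bound $\mathcal{B}_{p,q}$ that holds for all nonzero $m\times n$ matrices with $m,n\leq N(p,q)$.

{\rm(iv)} No algorithm decides, given two valid bounds, whether the first is always at least as sharp as the second.
\end{corollary}

\begin{proof}
By~\eqref{MZ}, the best constant is at most $1/\rho$ on $\mathcal{S}$, and it exceeds $1$ on $\mathcal{N}$. As $\rho$ is arbitrary, Theorem~\ref{thm:main} gives (i) and (ii). For fixed $m,n$, the inequality $\Delta\leq\mathcal{B}_{p,q}$ is a first-order statement over the reals, so it is decidable by Tarski's theorem~\cite{Tarski}. Thus (iii) follows from (i).

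For (iv), take $\rho=1$ and put $\lambda=1+\sum(|p_{ij}|+|q_{ij}|)$. The bounds $(\lambda+1)\mu^{4}\|E\|_{F}^{2}$ and $\mathcal{B}_{p,q}+\lambda\mu^{4}\|E\|_{F}^{2}$ are both valid by~\eqref{MZ}. The first never exceeds the second if and only if $(p,q)\in\mathcal{S}$, and $\mathcal{S}$ is undecidable by Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The lack of symmetry is essential. By Corollary~\ref{cor:sym}, $\mathcal{B}_{p,p}$ is valid if and only if $2p\geq p_{\Delta}$ on $[0,1]^{2}\setminus\{(0,0)\}$, which is decidable. An invalid symmetric bound already fails for some $A=\diag(1,x)$ and $B=\diag(1,-y)$.
\end{remark}

\begin{remark}
The degrees of $p$ and $q$ in the proof of Theorem~\ref{thm:main} depend on the game. We do not know whether validity is decidable for each fixed degree. Nor do we claim that~\eqref{new} is the best bound that can be formed from the basic terms.
\end{remark}

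\begin{thebibliography}{99}

\bibitem{ABDR} J.~Acevedo, G.~Blekherman, S.~Debus, and C.~Riener. The wonderful geometry of the Vandermonde map. arXiv:2303.09512.

\bibitem{BS} M.~Sh. Birman and M.~Solomyak. Double operator integrals in a Hilbert space. \emph{Integral Equations Operator Theory}, 47:131--168, 2003.

\bibitem{GE} M.~Gu and S.~C. Eisenstat. A divide-and-conquer algorithm for the bidiagonal SVD. \emph{SIAM J. Matrix Anal. Appl.}, 16:79--92, 1995.

\bibitem{JNVWY} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen. $\mathrm{MIP}^{\ast}=\mathrm{RE}$. arXiv:2001.04383.

\bibitem{Li} W.~Li, Y.~Chen, S.~Vong, and Q.~Luo. Some refined bounds for the perturbation of the orthogonal projection and the generalized inverse. \emph{Numer. Algorithms}, 79:657--677, 2018.

\bibitem{MSZ} A.~Mehta, W.~Slofstra, and Y.~Zhao. Positivity is undecidable in tensor products of free algebras. arXiv:2312.05617.

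\bibitem{Meng} L.~Meng and B.~Zheng. The optimal perturbation bounds of the Moore--Penrose inverse under the Frobenius norm. \emph{Linear Algebra Appl.}, 432:956--963, 2010.

\bibitem{PSSTW} V.~I. Paulsen, S.~Severini, D.~Stahlke, I.~G. Todorov, and A.~Winter. Estimating quantum chromatic numbers. \emph{J. Funct. Anal.}, 270:2188--2222, 2016.

\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{Wedin} P.-\AA. Wedin. Perturbation theory for pseudo-inverses. \emph{BIT}, 13:217--232, 1973.

\bibitem{Xu} X.~Xu. On the perturbation of the Moore--Penrose inverse of a matrix. arXiv:1809.00203.

\end{thebibliography}

\end{document}
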